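# Extremal datasets for the numerical rank of Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical rank of a Gaussian kernel is the number of its eigenvalues that are at least $\delta$ times the largest one. It depends on the manifold that carries the data and on the way this manifold is sampled. We ask which sampling gives the largest numerical rank, and by how much it exceeds uniform sampling.

For curves we answer the question at every precision $0<\delta<1$. Equally spaced points at a critical spacing are extremal up to a bounded additive term. The largest rank per unit length is obtained from the uniform one by replacing $\ln(1/\delta)$ with a ratio of complete elliptic integrals, which equals $\ln(2/\delta)+O(\delta^4)$. On a circle the result is a sharp eigenvalue inequality whose only extremizers are regular polygons. We then show that the factor $2$ is special to curves. In every intrinsic dimension $d\ge2$, the largest rank per unit volume is obtained by replacing $\ln(1/\delta)$ with $\ln(1/\delta)+o(1)$.

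*Keywords:* Numerical rank, Gaussian kernel, Total positivity, Conformal modulus, Toeplitz determinant

## 1. Introduction

Spectral methods such as Diffusion Maps [9] represent a dataset by the significant eigenvectors of a Gaussian affinity kernel. The number of these eigenvectors, called the numerical rank, sets the size of the representation. The sampling process is seldom under control, so one wants bounds on this number that depend only on the underlying geometry.

Bermanis, Averbuch and Coifman [6] proposed such a bound in terms of a bounding box. Bermanis, Wolf and Averbuch [7] applied it to covers of a manifold by small boxes, and related the rank on a curve to its length. The constant in these bounds is the one given by Szegő's theorem [12] for uniform sampling. This raises the question of whether uniform sampling is the worst case. The question is not settled by monotonicity: the threshold is relative to the largest eigenvalue, so adding data points can lower the rank.

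Later sampling-independent estimates concern eigenvalue decay [5], statistical dimension [3] and Kolmogorov widths [21]. Janz, Akhavan and Tsybakov [16] recently determined the maximal effective dimension over all designs in a fixed cube up to constant factors. These results give orders of growth, and they do not identify sharp constants or extremal datasets. Equally spaced points are known to be optimal for Gaussian energy [8] and, at high density, for Gaussian polarization [10]. Those problems concern sums of affinities rather than interior eigenvalues. For the ratio of the first two eigenvalues, the sharp sampling-independent bound is Hopf's inequality [15].

In this paper, we find the sharp constant for curves at every precision, and show that equally spaced points attain it. It is strictly larger than the constant in [6,7]. For manifolds of higher dimension, we find the first two terms of the sharp constant at high precision. They agree with those of uniform sampling, which is not the case for curves.

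Section 2 defines the extremal problem and the constant that solves it for curves. Section 3 states and proves the results. Section 4 gives examples and describes what remains open.

## 2. Problem setup

Let $\mathcal M\subset\mathbb R^m$ be compact and let $\mu$ be a nonzero finite positive Borel measure on it. For $\varepsilon>0$, define an operator on $L^2(\mu)$ by
$$G^\mu_\varepsilon f(x)=\int e^{-|x-y|^2/\varepsilon}f(y)\,d\mu(y).$$
It is positive definite with trace $\mu(\mathcal M)$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary. When $\mu$ is the counting measure of a dataset, $G^\mu_\varepsilon$ is the usual kernel matrix.

**Definition 2.1.** For $0<\delta<1$, the *numerical rank* and the *worst-case numerical rank* are
$$\rho_\delta(G_\varepsilon^\mu)=\#\{j:\lambda_j\ge\delta\lambda_1\},\qquad R_{\delta,\varepsilon}(\mathcal M)=\sup_\mu\rho_\delta(G^\mu_\varepsilon).$$

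Testing the operator on the indicator of a set $Y$ gives
$$\mu(Y)\le e^{\operatorname{diam}(Y)^2/\varepsilon}\lambda_1. \tag{2.1}$$
Hence the trace is at most a fixed multiple of $\lambda_1$, and $R_{\delta,\varepsilon}(\mathcal M)$ is finite. We write $V_d$ for the volume of the unit ball in $\mathbb R^d$.

### 2.1. The box-based constant and its replacement

For data in an interval of length $q$, the bound in [7, Eq. (2.1)] is $\lfloor\kappa q\rfloor+1$, where $\kappa=\frac2\pi\sqrt{\varepsilon^{-1}\ln(1/\delta)}$. We will show that the correct constant is
$$\kappa_*=\frac2\pi\sqrt{\varepsilon^{-1}\Lambda(\delta)},\qquad \Lambda(\delta)=\frac\pi4\,\frac{\mathrm K(\sqrt{1-\delta^4})}{\mathrm K(\delta^2)}, \tag{2.2}$$
where $\mathrm K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$. The number $\Lambda(\delta)$ is the conformal modulus of the unit disc slit along $[-\delta,\delta]$. We use three classical facts about it [2,20,24].

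**(F1)** The Green equilibrium measure $\nu_\delta$ of $[-\delta,\delta]$ is a probability measure without atoms. Its potential $\int\ln\left|\frac{1-wz}{z-w}\right|d\nu_\delta(w)$ is continuous on the closed unit disc, equals $\Lambda(\delta)$ on $[-\delta,\delta]$, and is at most $\Lambda(\delta)$ elsewhere.

**(F2)** The function $\Lambda$ is smooth and decreases strictly from $\infty$ to $0$. It satisfies
$$\ln\frac1\delta<\Lambda(\delta)<\ln\frac2\delta,\qquad\Lambda(\delta)=\ln\frac2\delta+O(\delta^4),\qquad \Lambda(\tanh a)\,\Lambda(e^{-2a})=\frac{\pi^2}4 .$$

**(F3)** Let $h=\pi/(2\sqrt{\Lambda(\delta)})$. The theta function $\vartheta(\phi)=\sum_{j\in\mathbb Z}e^{-j^2h^2+ij\phi}$ is largest at $0$ and smallest at $\pi$, and $\vartheta(\pi)=\delta\,\vartheta(0)$.

Points on a line with spacing $1/\kappa_*$ have a Toeplitz kernel matrix with symbol $\vartheta$ (cf. [4]). By (F3), this matrix has full numerical rank, whatever the number of points.

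## 3. Worst-case bounds

Theorem 3.1 shows that no other positions or weights improve on these equally spaced datasets by more than an additive term. This term is independent of the length and of $\varepsilon$.

**Theorem 3.1.** *For all $q,\varepsilon>0$ and $0<\delta<1$,*
$$\lfloor\kappa_*q\rfloor+1\le R_{\delta,\varepsilon}([0,q])\le\kappa_*q+1+\frac{4\ln2}{\pi^2}\Lambda(\delta).$$

The last term comes from the endpoints. Theorem 3.2 treats the periodic case, where the inequality is exact.

**Theorem 3.2.** *Consider the kernel $\sum_{j\in\mathbb Z}e^{-(x-y+j\ell)^2/\varepsilon}$ on the circle $\mathbb R/\ell\mathbb Z$. For every measure $\mu$ on the circle and every even $r\ge2$,*
$$\frac{\lambda_r}{\lambda_1}\le\frac{\sum_{j\in\mathbb Z}(-1)^je^{-(j\ell/r)^2/\varepsilon}}{\sum_{j\in\mathbb Z}e^{-(j\ell/r)^2/\varepsilon}}.$$
*Equality holds if and only if $\mu$ consists of $r$ equal and equally spaced atoms. In particular, a numerical rank of at least $r$ is achievable if and only if $r\le\kappa_*\ell$.*

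Corollary 3.3 transfers both results to curves in any ambient dimension.

**Corollary 3.3.** *Let $\gamma\subset\mathbb R^m$ be a compact connected embedded $C^2$ curve of length $|\gamma|$. For fixed $\delta$, as $\varepsilon\to0$,*
$$-2-o(1)\le R_{\delta,\varepsilon}(\gamma)-\kappa_*|\gamma|\le1+\frac{4\ln 2}{\pi^2}\Lambda(\delta)+o(1).$$
*The lower bound is achieved by points equally spaced in arc-length. For a closed curve, the term containing $\Lambda$ can be omitted.*

**Proof.** Points at geodesic distance $s$ satisfy $\max(cs,s-Cs^3)\le|x-y|\le s$, with constants depending on $\gamma$. Hence the kernel differs from that of the interval or circle of length $|\gamma|$ by at most $C'\varepsilon e^{-c's^2/\varepsilon}$. By (2.1) and Schur's test, the two operators differ by $O(\varepsilon)\lambda_1$ in norm, uniformly in $\mu$. All the ratios $\lambda_j/\lambda_1$ therefore differ by $O(\varepsilon)$. Changing $\delta$ by $O(\varepsilon)$ changes $\kappa_*|\gamma|$ by $O(\sqrt\varepsilon)$, so Theorems 3.1 and 3.2 give the claim. □

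At high precision, the worst sampling of a curve thus behaves like uniform sampling with threshold $\delta/2$. Theorem 3.4 shows that this factor disappears in higher dimensions.

**Theorem 3.4.** *For each $d\ge2$ there is a function $\beta_d$, with $\beta_d(\delta)\to0$ as $\delta\to0$, such that every compact $d$-dimensional $C^1$ submanifold $\mathcal M\subset\mathbb R^m$ and every $0<\delta<1$ satisfy*
$$\frac{V_d}{\pi^d}\Big(\ln\frac1\delta\Big)^{d/2}<\liminf_{\varepsilon\to0}\frac{\varepsilon^{d/2}R_{\delta,\varepsilon}(\mathcal M)}{\operatorname{vol}\mathcal M}\le\limsup_{\varepsilon\to0}\frac{\varepsilon^{d/2}R_{\delta,\varepsilon}(\mathcal M)}{\operatorname{vol}\mathcal M}\le\frac{V_d}{\pi^d}\Big(\ln\frac1\delta+\beta_d(\delta)\Big)^{d/2}.$$

The left side is the classical value for uniform sampling. So uniform sampling is never the worst case, but its deficit corresponds to a change of $\delta$ by a factor $1+o(1)$.

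Theorems 3.1 and 3.2 are proved in Sections 3.1 and 3.2. Theorem 3.4 is proved in Sections 3.3–3.5, which are independent of the one-dimensional argument.

### 3.1. From eigenvalues to oscillations

By scaling, take $\varepsilon=1$. Let $\mathbb X$ be $[0,q]$ or $\mathbb R/\ell\mathbb Z$, and let $g(z)=e^{-z^2}$. Measures on the circle are extended periodically, so that $g*\sigma$ is an entire function in both cases.

We use the variation-diminishing property of the Gaussian, which goes back to Sturm (see [17, Chapter 5] and [1]). *If $\sigma\ne0$ is a finite signed measure on $\mathbb X$, then the number of zeros of $g*\sigma$ in $\mathbb X$, with multiplicity, is at most the number of sign changes of $\sigma$.* On the circle, sign changes are counted cyclically.

Lemma 3.5 converts a large numerical rank into many oscillations of relative amplitude $\delta$. The first two steps of its proof follow the oscillation theory of Gantmacher and Krein [11].

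**Lemma 3.5.** *Suppose that $\lambda_r\ge\delta\lambda_1$, where $r\ge2$ and $r$ is even if $\mathbb X$ is a circle. Then there are a signed measure $\sigma\neq0$ and $N\ge r$ consecutive points $x_1,\dots,x_N\in\mathbb X$, with $N$ even on the circle, such that*
$$(-1)^j(g*\sigma)(x_j)\ge\delta\,(g*|\sigma|)(x_j),\qquad j=1,\dots,N. \tag{3.1}$$

**Proof.** Write $G$ for the operator, and consider the real span of its first $r$ eigenfunctions. For $v\ne0$ in this span, let $Z(v)$ count the zeros of $g*(v\mu)$ in $\mathbb X$ with multiplicity, and let $S(v)$ count the sign changes of $v\mu$. Since $g*(v\mu)=Gv$ holds $\mu$-almost everywhere,
$$Z(v)\le S(v)\le Z(G^{-1}v).$$
Choose $v$ with $Z(v)\ge r-1$ by prescribing zeros. On the circle $Z(v)$ is even, so $Z(v)\ge r$. The normalized iterates $G^{-k}v$ converge to an eigenfunction $f$ with eigenvalue $\lambda\ge\lambda_r$. By Hurwitz's theorem, $S(f)\ge Z(f)\ge Z(v)$. After possibly changing the sign of $f$, we can therefore partition $\mathbb X$ into $N\ge r$ consecutive intervals $J_j$ on which $(-1)^jf\mu$ is nonnegative and nonzero. On the circle $N$ is even.

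Let $f_j$ be the normalization of $|f|1_{J_j}$ in $L^2(\mu)$, and let $A_{ij}=\langle Gf_i,f_j\rangle$. The matrix $A$ is positive definite with positive entries. Call a vector *alternating* if its consecutive entries have negative products. If $Ac$ is alternating, then $g*(\sum c_jf_j\mu)$ takes alternating signs at points of $J_1,\dots,J_N$, so $c$ is alternating by variation diminution. The vector $s_j=\langle f,f_j\rangle$ is alternating, and $As=\lambda s$.

Suppose that $Ay=\lambda'y$ with $y\ne0$ and $\lambda'<\lambda$. For small $\tau>0$, all the vectors
$$\lambda^kA^{-k}(s+\tau y)=s+\tau(\lambda/\lambda')^ky$$
are alternating. Letting $k\to\infty$ shows that the numbers $(-1)^jy_j$ are all nonnegative or all nonpositive. This contradicts $y\perp s$. Hence
$$\delta\lambda_1I\preceq\lambda I\preceq A\preceq\lambda_1I. \tag{3.2}$$

Let $D=\operatorname{diag}((-1)^j)$. By (3.2), $A'=DAD-\delta A$ is positive semidefinite. A minimizer $c$ of $c^TA'c$ on the probability simplex satisfies $(A'c)_j\ge c^TA'c\ge0$ for every $j$. For $\sigma=\sum_j(-1)^jc_jf_j\mu$, this reads
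$$\int f_j\,\big[(-1)^jg*\sigma-\delta\, g*|\sigma|\big]\,d\mu\ge0 .$$
Thus some $x_j\in J_j$ satisfies (3.1). For later use, note that $ADc$ is alternating, so every $c_j$ is positive. □

### 3.2. Counting the oscillations

Let $\sigma$ be given by Lemma 3.5. For $-\delta<w<\delta$, set
$$p_w=g*(\sigma-w|\sigma|),\qquad P_w=g*(|\sigma|-w\sigma).$$
By (3.1), $p_w$ has at least $N-1$ zeros on the interval, or $N$ zeros on the circle. The measure $|\sigma|-w\sigma$ is the total variation of $\sigma-w|\sigma|$, so
$$|p_w(x+iy)|\le e^{y^2}P_w(x). \tag{3.3}$$
For real $x$, put $z=(g*\sigma)(x)/(g*|\sigma|)(x)\in[-1,1]$. Then $P_w(x)/|p_w(x)|=|1-wz|/|z-w|$, whose logarithm is the Green function of the disc. By (F1),
$$\int\ln\frac{P_w(x)}{|p_w(x)|}\,d\nu_\delta(w)\le\Lambda(\delta)\qquad\text{for every real }x. \tag{3.4}$$
The integrand is nonnegative, which justifies the changes in the order of integration below. Both proofs count the zeros for each level $w$ and then average by (3.4).

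**Proof of Theorem 3.2.** We may assume $\lambda_r>0$. Put $\delta=\lambda_r/\lambda_1$, which is less than $1$ by the Perron–Frobenius theorem. The function $y\mapsto\int_0^\ell\ln|p_w(x+iy)|\,dx$ is even. By Jensen's formula it is convex, and its derivative jumps by at least $2\pi N$ at $0$. With (3.3), this gives for $t>0$
$$\pi Nt\le\int_0^\ell\ln\frac{|p_w(x+it)|}{|p_w(x)|}\,dx\le\ell t^2+\int_0^\ell\ln\frac{P_w(x)}{|p_w(x)|}\,dx .$$
Integrating against $\nu_\delta$ and taking $t=\sqrt{\Lambda(\delta)}$, we get $r\le N\le\kappa_*\ell$. By (F2) and (F3), this is the stated inequality. For $r$ equal and equally spaced atoms, the operator is a circulant matrix, and (F3) shows that equality holds.

Conversely, suppose that $r=\kappa_*\ell$. Then $N=r$, and (3.3) is an equality at $y=t$ for some $w$ and $x$. Equality in the triangle inequality forces $\operatorname{sgn}(\sigma)(s)e^{2its}$ to be constant $|\sigma|$-almost everywhere. So $\sigma$ is carried by a coset of $\frac{\pi}{2t}\mathbb Z=\frac\ell r\mathbb Z$. Since every $c_j$ is positive, the $r$ measures $f_j\mu$ are single atoms at equally spaced points.

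Thus $A=\Delta^{1/2}\mathcal C\Delta^{1/2}$, where the diagonal matrix $\Delta$ holds the $\mu$-masses of these points and $\mathcal C$ is their circulant kernel matrix. The test vectors $\Delta^{-1/2}D\mathbf 1$ and $\Delta^{-1/2}\mathbf 1$ give, with (3.2),
$$\delta\lambda_1\le\lambda_{\min}(A)\le\frac{\delta\,\vartheta(0)\,r}{\operatorname{tr}\Delta^{-1}}\le\delta\lambda_{\max}(A)\le\delta\lambda_1 .$$
Hence $\Delta^{-1/2}\mathbf 1$ is an eigenvector of $A$, which forces equal masses. Moreover, $\lambda_{\max}(A)=\lambda_1$, so a top eigenfunction of $G$ is supported on the $r$ points. That eigenfunction is strictly positive, so $\mu$ has no other mass. □

**Proof of Theorem 3.1.** The lower bound was shown in Section 2.1. For the upper bound, let $r\ge2$ be the numerical rank of a measure on $[0,q]$ and apply Lemma 3.5.

The map $z\mapsto\tanh\frac{\pi(z-q/2)}{4t}$ sends the strip $|\operatorname{Im}z|<t$ onto the unit disc. It sends $[0,q]$ onto $[-\tau,\tau]$, where $\tau=\tanh\frac{\pi q}{8t}$. Let $\nu$ be the pullback of $\nu_\tau$, let $U$ be its Green potential in the strip, and let $\hat\nu$ be the $\nu$-average of the harmonic measures on the boundary of the strip. By (F1) and the maximum principle in each half-strip,
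$$U=\Lambda(\tau)\ \text{ on }[0,q],\qquad U(x+iy)\le\Lambda(\tau)(1-|y|/t).$$
Put $\Psi(x+iy)=\ln P_w(x)+y^2$. The function $p_w$ is bounded in the strip, and $\ln|p_w|\le\Psi$. Integrating the Poisson–Jensen inequality against $\nu$ gives
$$(N-1)\Lambda(\tau)\le\int\Psi\,d(\hat\nu-\nu)+\int\ln\frac{P_w}{|p_w|}\,d\nu . \tag{3.5}$$

We have $(\ln P_w)'(x)=2\bar s(x)-2x$, where $\bar s(x)$ is the mean of the probability measure proportional to $e^{2xs-s^2}d(|\sigma|-w\sigma)(s)$. This mean is nondecreasing in $x$ and lies in $[0,q]$. The Laplacian of $\Psi$ is $2\bar s'(x)$. Since $\Psi$ has polynomial growth and $U$ decays exponentially, Green's formula gives
$$\int\Psi\,d(\hat\nu-\nu)=\frac1{2\pi}\iint U\cdot2\bar s'(x)\,dx\,dy\le\frac{qt}{\pi}\Lambda(\tau).$$
Now average (3.5) using (3.4). By (F2), $1/\Lambda(\tau)=\frac4{\pi^2}\Lambda(e^{-\pi q/4t})\le\frac q{\pi t}+\frac{4\ln2}{\pi^2}$. Therefore
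$$r-1\le\frac{qt}\pi+\frac{\Lambda(\delta)}{\Lambda(\tau)}\le\frac q\pi\Big(t+\frac{\Lambda(\delta)}t\Big)+\frac{4\ln2}{\pi^2}\Lambda(\delta).$$
The choice $t=\sqrt{\Lambda(\delta)}$ completes the proof. □

### 3.3. Toeplitz determinants over balls

From now on $d\ge2$. We work in frequency space, where a periodic sampling measure becomes a Toeplitz matrix. Fix $0<\eta\le\frac12$. In this section and the next, constants depend only on $d$ and $\eta$.

Let $\Gamma\subset\mathbb R^d$ be a lattice with fundamental cell $\mathcal F$. Let $\chi$ be a positive-definite function on $\Gamma$ with $\chi(0)=1$. On each coset $\theta+\Gamma$, define
$$M(\xi,\xi')=\chi(\xi-\xi')+\eta\,1_{\xi=\xi'} .$$
For a bounded Borel set $Y$, let $M_{Y,\theta}$ be the principal submatrix on $Y\cap(\theta+\Gamma)$, and put
$$F(Y)=\int_{\mathcal F}\ln\det M_{Y,\theta}\,d\theta .$$
Summing over $\theta+\Gamma$ and integrating over $\mathcal F$ amounts to integrating over $\mathbb R^d$. Adding one index multiplies a determinant by a Schur complement in $[\eta,1+\eta]$. Hence
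$$F(Y+t)=F(Y),\qquad|F(Y)-F(Y')|\le C\,|Y\triangle Y'| . \tag{3.6}$$

Write $B(x,s)$ for an open ball and $B_s=B(0,s)$. For a unit vector $\omega$, take the Schur complement obtained by adding the index $0$ to $\Gamma\cap B(-s\omega,s)$. It is a prediction error in the sense of Szegő and Helson–Lowdenslager [14]. Let $H(s)$ be the average of its logarithm over $\omega$. The balls increase with $s$, so $H$ is nonincreasing, with values in $[\ln\eta,\ln(1+\eta)]$. For almost every $\theta$, the points of $\theta+\Gamma$ have distinct norms. Adding them in order of norm gives
$$F(B_r)=dV_d\int_0^rH(s)s^{d-1}ds . \tag{3.7}$$

In dimension one, $H$ jumps for equally spaced data. Proposition 3.6 excludes jumps in higher dimensions, uniformly over all samplings. It is akin to the recent theorem of Wan [23] and Ortega-Cerdà [19] that balls have no Riesz basis of exponentials. Comparison of a set with its translates was used for such problems in [18]. We do not rely on these results.

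**Proposition 3.6.** *For every $\beta>0$ there is $w\in(0,1)$, depending only on $d,\eta,\beta$, such that $H((1-w)r)-H((1+w)r)\le\beta$ for all $\Gamma$, $\chi$ and $r>0$.*

**Proof.** By rescaling $\Gamma$, take $r=1$. We find a thin shell whose angular sectors are almost decoupled, and then use translation invariance.

*Step 1: choice of a scale.* Fix $0<\alpha<\frac12$. Partition the unit sphere into finitely many cells of diameter at most $\alpha$ with null boundaries. Call the cones over them *sectors*. Choose $0<\zeta<\alpha$ so that the set $\mathcal N$ of unit vectors within $4\zeta$ of a cell other than their own has normalized measure at most $\alpha$.

Let $b_0=\zeta$. Given $b_j$, choose $0<a_j\le b_j/4$ so that every band
$$\{\omega:|\omega\cdot e-c|\le4a_j/\zeta\},\qquad|e|=1,\ c\in\mathbb R,$$
has at most $\alpha$ times the measure of a cap $\{\omega:|\omega-\omega'|\le b_j/2\}$. This is possible because $d\ge2$. Set $b_{j+1}=\alpha a_j$ and $J=\lceil1/\alpha\rceil$. These choices depend only on $d$ and $\alpha$.

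For bounded $Y\ni0$, let $\mathbf c_Y\in\ell^2(\Gamma)$ be the column of $M_{Y,0}^{-1}$ indexed by $0$, extended by zero. Then $\|\mathbf c_Y\|\le1/\eta$ and $0\le\mathbf c_Y(0)\le1/\eta$. For $Y\subset Y'$,
$$\eta\|\mathbf c_{Y'}-\mathbf c_Y\|^2\le\langle M(\mathbf c_{Y'}-\mathbf c_Y),\mathbf c_{Y'}-\mathbf c_Y\rangle=\mathbf c_{Y'}(0)-\mathbf c_Y(0). \tag{3.8}$$
Thus the spherical average $P(b)=\mathbb E_\omega\,\mathbf c_{B(-\omega,1+b)}(0)$ is nondecreasing in $b$ and lies in $[0,1/\eta]$. Some $0\le j<J$ satisfies $P(b_j)-P(b_{j+1})\le\alpha/\eta$. Put $a=a_j$, $b=b_j$ and $\Sigma=B_{1+a}\setminus B_{1-a}$.

*Step 2: decoupling of the inverse matrix.* Let $Q=M_{B_{1+a},\theta}^{-1}$. Its entries are $Q(\xi+k,\xi)=\mathbf c_{B(-\xi,1+a)}(k)$. For $X\subset\Sigma$, let $Q_X$ be its principal submatrix on $X$, and let $\widetilde Q_X$ be obtained by setting to zero the entries that join different sectors. We claim that, in the Hilbert–Schmidt norm,
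$$\int_{\mathcal F}\|Q_\Sigma-\widetilde Q_\Sigma\|_2^2\,d\theta\le C\alpha a . \tag{3.9}$$
Call $k\in\Gamma$ *bad* for $\xi\in\Sigma$ if $\xi+k$ lies in $\Sigma$ and in a different sector from $\xi$. The left side of (3.9) equals
$$\int_\Sigma\ \sum_{k\text{ bad}}|\mathbf c_{B(-\xi,1+a)}(k)|^2\,d\xi .$$
Write $\xi=s\omega$. The radii with $|s-1|>(1-\alpha)a$ contribute at most $C\alpha a$. Fix any other $s$, and choose a pair of unit vectors $(\omega,\omega')$ uniformly subject to $|\omega-\omega'|\le b/2$. Both marginals are uniform, and
$$B(-\omega,1+\alpha a)\subset B(-s\omega,1+a)\subset B(-\omega',1+b).$$
Let $\mathbf c'=\mathbf c_{B(-\omega',1+b)}$, which depends only on $\omega'$. By (3.8) and the choice of $j$,
$$\mathbb E\|\mathbf c_{B(-s\omega,1+a)}-\mathbf c'\|^2\le\alpha/\eta^2 .$$

Suppose that $\omega\notin\mathcal N$ and $k$ is bad. The direction of $\xi+k$ is within $4|k|$ of $\omega$, so $|k|\ge\zeta$. Also $\big||\xi+k|^2-|\xi|^2\big|\le4a$, and hence
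$$\Big|\omega\cdot\frac k{|k|}+\frac{|k|}{2s}\Big|\le\frac{4a}\zeta .$$
For each fixed $k$, this event has conditional probability at most $\alpha$ given $\omega'$. Including the event $\omega\in\mathcal N$, we obtain $\mathbb E\sum_{k\text{ bad}}|\mathbf c'(k)|^2\le2\alpha/\eta^2$. The two expectation bounds, integrated in $s$, prove (3.9).

*Step 3: decoupling of determinants.* For Borel $X\subset\Sigma$, Jacobi's identity for complementary minors gives
$$\mathcal L(X):=\int_{\mathcal F}\ln\det Q_X\,d\theta=F(B_{1+a}\setminus X)-F(B_{1+a}).$$
Let $n_X$ be the order of $Q_X$. The matrix $Q_X^{-1}$ is a Schur complement of $M$, so its trace is at most $2n_X$. For $z>0$, Fischer's inequality and the concavity of $\ln\det$ give
$$\begin{aligned}0\le\ln\det\widetilde Q_X-\ln\det Q_X&\le\ln\frac{\det(\widetilde Q_X+zI)}{\det(Q_X+zI)}+z\operatorname{tr}Q_X^{-1}\\&\le z^{-1}n_X^{1/2}\|Q_X-\widetilde Q_X\|_2+2zn_X .\end{aligned}$$
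Take $z=\alpha^{1/4}$ and integrate, using (3.9) and $\int n_X\,d\theta\le|\Sigma|\le Ca$. Summing over the sectors $S$, we get
$$\mathcal L(X)=\sum_S\mathcal L(X\cap S)+O(\alpha^{1/4}a). \tag{3.10}$$

*Step 4: translation.* Choose a unit vector $\omega_S$ in each sector, and put $X_u=B_{1+a}\setminus B_{1+u}$. Let $|t|=a/2$. In the sector $S$, the radial function of $B_1+t$ is $1+t\cdot\omega_S+O(\alpha a)$. By (3.6) and (3.10),
$$F(B_1)-F(B_{1+a})=\mathcal L\big(B_{1+a}\setminus(B_1+t)\big)=\sum_S\mathcal L(X_{t\cdot\omega_S}\cap S)+O(\alpha^{1/4}a).$$
Average over $|t|=a/2$. Each $t\cdot\omega_S$ has the distribution of the first coordinate $u$ of $t$. A second application of (3.10) yields
$$F(B_1)-\mathbb E\,F(B_{1+u})=O(\alpha^{1/4}a).$$
Since $u$ is symmetric, (3.7) shows that the left side equals
$$\frac{dV_d}2\,\mathbb E\int_0^{|u|}\big(H(1-s)-H(1+s)\big)\,ds+O(a^2).$$
The integrand is nonnegative and nondecreasing. The probability that $|u|\ge a/4$ is a positive constant depending on $d$. Therefore $H(1-a/8)-H(1+a/8)\le C\alpha^{1/4}$. Choose $\alpha$ with $C\alpha^{1/4}\le\beta$, and take $w=b_J/8\le a/8$. □

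### 3.4. The eigenvalue count for periodic samplings

Let $W=\operatorname{diag}(e^{-|\xi|^2})$. The matrix $T_\theta=W^{1/2}MW^{1/2}$ defines a positive trace-class operator on $\ell^2(\theta+\Gamma)$. Set
$$n(E)=\int_{\mathcal F}\#\{j:\lambda_j(T_\theta)\ge e^{-E}\}\,d\theta,\qquad v(E)=V_d\max(E,0)^{d/2}.$$
Proposition 3.7 is a two-term counting law that requires no regularity of the sampling.

**Proposition 3.7.** *As $E\to\infty$, uniformly in $\Gamma$ and $\chi$,*
$$n(E)=v(E)+v'(E)\big(H(\sqrt E)+o(1)\big).$$

To prove it, we first estimate $\Phi(E)=\int_{\mathcal F}\ln\det(I+e^ET_\theta)\,d\theta$. Its derivative is a smoothed count: $\Phi'=n*\psi$, where $\psi(y)=e^y/(1+e^y)^2$. Part 3 of Lemma 3.8 comes from a sum rule of the kind used for Schrödinger operators in [13].

**Lemma 3.8.** *The following estimates hold.*

1. *For all real $E$, $|n(E)-v(E)|\le Cv'(\max(E,1))$.*
2. *For $E\ge1$, $\Phi(E)=\int_0^E\big(v(y)+H(\sqrt y)v'(y)\big)dy+O(v'(E))$.*
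3. *For $E\ge1$, $\Phi''(E)\le(1+C/E)\,v'(E)$.*

**Proof.** 1. Since $T_\theta\succeq\eta W$, we have $n(E)\ge v(E+\ln\eta)$. For the upper bound, delete the indices with $|\xi|^2<E$ and bound the remaining count by the trace. Interlacing gives
$$n(E)\le v(E)+(1+\eta)\int_{|\xi|^2\ge E}e^{E-|\xi|^2}d\xi . \tag{3.11}$$

2. Let $A=e^ET_\theta$, and let $A_0$ be its principal submatrix on $B_{\sqrt E}$. The Fischer–Hadamard inequality and $A\succeq\eta e^EW$ give
$$0\le\ln\det(I+A)-\ln\det A_0\le\operatorname{tr}A_0^{-1}+\sum_{|\xi|^2\ge E}A(\xi,\xi)\le C\sum_\xi e^{-\left|E-|\xi|^2\right|}.$$
The right side integrates to $O(v'(E))$. Also, $\int\ln\det A_0\,d\theta=\int_0^Ev+F(B_{\sqrt E})$. Now use (3.7).

3. Identify $\theta+\Gamma$ with $\Gamma$. Let $K=A(I+A)^{-1}$, and let $X_j$ be multiplication by $\xi_j$. The entries of $A$ and of $K=A-A(I+A)^{-1}A$ decay faster than any power in both indices, which justifies differentiating the traces below. Writing $\partial_j=\partial/\partial\theta_j$, we have
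$$\partial_jA=-X_jA-AX_j,\qquad\partial_jK=-(I-K)X_jK-KX_j(I-K).$$
The function $\phi(\theta)=\ln\det(I+A)$ therefore satisfies $\partial_j\phi=-2\operatorname{tr}X_jK$ and
$$\partial_j^2\phi=-2\operatorname{tr}K+4\operatorname{tr}(X_j^2K-X_jKX_jK)\ge-2\operatorname{tr}K+4\operatorname{tr}X_j^2(K-K^2).$$
The inequality follows from $2\xi_j\xi_j'\le\xi_j^2+\xi_j'^2$.

Put $\varrho(\xi)=(K-K^2)(\xi,\xi)\ge0$. Then $\Phi'=\int\operatorname{tr}K\,d\theta$ and $\Phi''=\int\varrho\,d\xi$. Since $\phi$ is $\Gamma$-periodic, its Laplacian integrates to zero, and so $\int|\xi|^2\varrho\,d\xi\le\frac d2\Phi'$. Moreover, $\varrho(\xi)\le(I+A)^{-1}(\xi,\xi)\le\eta^{-1}e^{|\xi|^2-E}$. Thus
$$E\,\Phi''(E)\le\frac d2\Phi'(E)+\int_{B_{\sqrt E}}(E-|\xi|^2)\varrho\,d\xi\le\frac d2\Phi'(E)+Cv'(E).$$
Part 1 gives $\Phi'=v+O(v')$, and $\frac d2v(E)=Ev'(E)$. □

**Proof of Proposition 3.7.** Take any sequence $(\Gamma_i,\chi_i,E_i)$ with $E_i\to\infty$. It suffices to prove the formula along a subsequence. Assume that $H_i(\sqrt{E_i})\to\bar H$. By Proposition 3.6, $H_i(\sqrt{E_i+y})\to\bar H$ for every real $y$.

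The functions
$$u_i(x)=\frac{n_i(E_i+x)-v(E_i)}{v'(E_i)}$$
are nondecreasing. By part 1 of Lemma 3.8, they are bounded by $C(1+|x|)^{d/2}$ in absolute value. By Helly's theorem, a subsequence converges pointwise to a nondecreasing function $u$, and part 1 shows that $u(x)-x$ is bounded. Dominated convergence gives
$$\frac{\Phi_i'(E_i+x)-v(E_i)}{v'(E_i)}\longrightarrow(u*\psi)(x).$$

Let $f(x)=u(x)-x-\bar H$. Since $\psi$ is an even probability density, $(f*\psi)(x)=(u*\psi)(x)-x-\bar H$. By part 3, $f*\psi$ is nonincreasing. By part 2, applied at $E_i+x$ and at $E_i$,
$$\Big|\int_0^x(f*\psi)(y)\,dy\Big|\le C\qquad\text{for all real }x .$$
A continuous monotone function with a bounded primitive on $\mathbb R$ is zero, so $f*\psi=0$.

The Fourier transform $\pi t/\sinh\pi t$ of $\psi$ has no real zeros. Since $f$ is bounded, Wiener's Tauberian theorem gives $f=0$ almost everywhere. As $u$ is monotone, $f=0$ everywhere. Hence $u_i(0)\to\bar H$, as required. □

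### 3.5. From cubes to manifolds

Let $\underline c(\delta)$ and $\overline c(\delta)$ be the lower and upper limits of $q^{-d}R_{\delta,1}([0,q]^d)$ as $q\to\infty$. Lemma 3.9 follows the covering idea of [7]. Small changes of precision take the place of subadditivity, which fails in general (see Example 2).

**Lemma 3.9.** *Let $\mathcal M$ be as in Theorem 3.4 and let $0<\delta'<\delta<\delta''<1$. As $\varepsilon\to0$, all limit points of $\varepsilon^{d/2}R_{\delta,\varepsilon}(\mathcal M)/\operatorname{vol}\mathcal M$ lie between $\underline c(\delta'')$ and $\overline c(\delta')$.*

**Proof.** Fix a small $\alpha>0$. By filling local charts with cubes, choose finitely many disjoint compact pieces $\varphi_i(Q_i)\subset\mathcal M$, where the $Q_i$ are cubes and the $\varphi_i$ are $(1+\alpha)$-bi-Lipschitz for the ambient distance. Do so in such a way that the closure $Z$ of the remainder has volume less than $\alpha$. For small $\varepsilon$, $Z$ is covered by $C\alpha\varepsilon^{-d/2}$ sets of diameter $\sqrt\varepsilon$. Here constants are independent of $\alpha$ and $\varepsilon$.

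Let $\mu'$ be a measure on the pieces, with pullbacks $\mu_i$, and let $G'=\bigoplus_iG_\varepsilon^{\mu_i}$. Within a piece, the kernels of $G^{\mu'}_\varepsilon$ and $G'$ differ by at most $C\alpha e^{-|x-y|^2/2\varepsilon}$ in cube coordinates. Between pieces, the difference is exponentially small in $1/\varepsilon$. If either operator has norm at most $1$, then (2.1) and Schur's test give, for small $\varepsilon$,
$$\|G^{\mu'}_\varepsilon-G'\|\le C\alpha . \tag{3.12}$$

For the lower bound, choose each $\mu_i$ extremal at precision $\delta''$, scaled so that its operator has norm $1$. For small $\alpha$, (3.12) gives $R_{\delta,\varepsilon}(\mathcal M)\ge\sum_iR_{\delta'',\varepsilon}(Q_i)$.

For the upper bound, scale $\mu$ so that $\lambda_1=1$, and let $\mu'$ be its restriction to the pieces. Write the kernel as an inner product $\langle k_x,k_y\rangle$. Then $G_\varepsilon^\mu$ has the same nonzero spectrum as $\int k_x\otimes k_x\,d\mu(x)$, which is additive in $\mu$. Weyl's inequality and a trace bound for the remainder give
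$$\rho_\delta(G_\varepsilon^\mu)\le\#\{j:\lambda_j(G_\varepsilon^{\mu'})\ge\delta-\sqrt\alpha\}+\frac{\mu(Z)}{\sqrt\alpha}\le\sum_iR_{\delta',\varepsilon}(Q_i)+C\sqrt\alpha\,\varepsilon^{-d/2}.$$
The second inequality holds for small $\alpha$ by (2.1) and (3.12), since each block of $G'$ has norm at most $1+C\alpha$. In both bounds, let $\varepsilon\to0$ and then $\alpha\to0$. □

**Proof of Theorem 3.4.** For the upper bound, let $\mu$ be a measure on $[0,q]^d$ and take $\varepsilon=1$. Put $L=q+\sqrt q$ and $\Gamma=\frac\pi L\mathbb Z^d$, and scale $\mu$ to have mass $\pi^{-d/2}L^d$. Poisson summation gives
$$\sum_{j\in\mathbb Z^d}e^{-2iL\theta\cdot j}e^{-|x+Lj|^2}=\pi^{d/2}L^{-d}\sum_{\xi\in\theta+\Gamma}e^{-|\xi|^2+2i\xi\cdot x}.$$
For $x\in[-q,q]^d$, the left side is $e^{-|x|^2}+O(e^{-q})$. The corresponding operator on $L^2(\mu)$ thus differs from $G_1^\mu$ by $o(1)$ in norm as $q\to\infty$, uniformly in $\mu$ and $\theta$. Its nonzero spectrum is that of $T_\theta-\eta W$, with
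$$\chi(k)=\pi^{d/2}L^{-d}\int e^{-2ik\cdot x}d\mu(x).$$

The $(0,0)$ entry of $T_0-\eta W$ is $1$, so $\lambda_1(G_1^\mu)\ge1-o(1)$. Fix $E>\ln(1/\delta')$. For large $q$ and every $\theta$, the operator $T_\theta$ therefore has at least $\rho_{\delta'}(G_1^\mu)$ eigenvalues that are at least $e^{-E}$. Averaging over $\theta$ gives $\rho_{\delta'}(G_1^\mu)\le(L/\pi)^dn(E)$. Hence $\overline c(\delta')\le\pi^{-d}\sup_{\Gamma,\chi}n(E)$, which is finite by (3.11).

Since $H\le\eta$ and $v$ is convex, Proposition 3.7 bounds this supremum by $v(E+\eta+o(1))$ as $E\to\infty$. Take $E=\ln(1/\delta)+\delta$ and $\delta'$ slightly below $\delta$. As $\eta$ can be arbitrarily small, Lemma 3.9 gives the upper bound with $\beta_d(\delta)\to0$.

For the lower bound, use the dataset $h\mathbb Z^d\cap[0,q]^d$. Its kernel is a multilevel Toeplitz matrix whose symbol is proportional to
$$s(\xi)=\sum_{k\in(\pi/h)\mathbb Z^d}e^{-|\xi+k|^2}=e^{-|\xi|^2}\sum_ke^{-|k|^2}\cosh(2\xi\cdot k).$$
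The symbol has positive Fourier coefficients, so its maximum is $s(0)$. Also, $s(\xi)>e^{-|\xi|^2}s(0)$ for $\xi\ne0$. Choose $h$ so small that the ball $|\xi|^2\le\ln(1/\delta)$ lies in the interior of a period cell. For some $\delta''>\delta$, the set $\{s>\delta''s(0)\}$ contains a neighborhood of this ball. By Szegő's theorem [22], the eigenvalues are asymptotically distributed as the values of the symbol. Thus $\underline c(\delta'')>\pi^{-d}V_d(\ln(1/\delta))^{d/2}$, and Lemma 3.9 completes the proof. □

## 4. Examples and discussion

### 4.1. Comparison with the cover-based bounds

**Example 1.** *An exact worst-case rank.* Let $\varepsilon=1$, $\delta=\frac12$ and $q=10$. Then $\Lambda(\delta)\approx1.378$ and $\kappa_*\approx0.747$. Theorem 3.1 gives $8\le R_{\delta,\varepsilon}([0,10])<8.9$, so the worst-case rank is exactly $8$. It is attained by eight points with spacing $1/\kappa_*\approx1.338$.

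Here $\kappa\approx0.530$, and the bound in [7, Eq. (2.1) and Theorem 3.2] would give at most $6$. Since $\kappa_*>\kappa$ by (F2), that bound fails on long intervals at every precision. The linear dependence on length proposed in [7] is nevertheless correct, and Corollary 3.3 gives its sharp coefficient.

**Example 2.** *Failure of subadditivity.* Take three locations $a,b,c$ far apart on a line. Let $X$ have two points near $a$ and one near $c$. Let $Y$ have two points near $b$ and another point near $c$. The spectra of $X$ and $Y$ are close to $(2,1,0)$, while that of $X\cup Y$ is close to $(2,2,2,0,0,0)$. At $\delta=0.6$, the numerical ranks are $1$, $1$ and $3$. For this reason, [7, Lemma 3.7] could not be used in Section 3.5.

### 4.2. Discussion

Write the worst-case rank per unit volume in the form $V_d\pi^{-d}\big(\varepsilon^{-1}\ln(c/\delta)\big)^{d/2}$, where first $\varepsilon\to0$ and then $\delta\to0$. Uniform sampling gives $c\ge1$. The elementary trace estimate (3.11) gives $c\le e+o(1)$ in every dimension. Our results close this gap: $c\to2$ for $d=1$, and $c\to1$ for every $d\ge2$.

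The difference has a geometric interpretation. In one dimension, the boundary of the significant frequency band consists of two points. A single periodic modulation of the sampling couples them and doubles the eigenvalue at the edge of the band. In higher dimensions this boundary is a sphere, and each modulation couples only a negligible part of it. Proposition 3.6 shows that combining many modulations cannot compensate.

For $d\ge2$, we have not determined the exact constant at a fixed precision, and the proof gives no rate for $\beta_d(\delta)$. Both questions remain open here.

## 5. Conclusion

We studied how large the numerical rank of a Gaussian kernel can be when the manifold is fixed and the sampling is arbitrary. On curves, equally spaced data are extremal up to a bounded term at every precision, and the sharp constant is given by the conformal modulus in (2.2). On manifolds of higher dimension, uniform sampling is never extremal, but it gives the first two terms of the worst case at high precision. In both cases, the constants are independent of the ambient dimension.
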